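# A Finite-Dimensional Proof of the Optimality Conditions for Control-Constrained Smoothing Splines

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper concerns smoothing splines generated by a linear system whose scalar control is confined to a nonempty closed interval. Shen and Wang proved that, under a rank condition, such a spline exists and is unique, and they characterized it by explicit optimality conditions. We give a short proof of all these assertions at once. It consists of minimizing one smooth function on a subspace of $\mathbb R^n$ and expanding one square, and it uses no functional analysis, duality theorem or constraint qualification. The rank condition is needed only for uniqueness. Under a relative degree assumption, their two-point boundary value problem follows by a change of notation. Under the rank condition, we also show that their Newton equation is uniquely solvable for every positive penalty parameter.**

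## I. Introduction

Smoothing splines are a basic tool of nonparametric regression [13]. Given observations $y_i$ at points $t_i\in[0,1]$ and a parameter $\lambda^*>0$, the classical estimator minimizes

$$\frac1n\sum_{i=1}^n\big(y_i-f(t_i)\big)^2+\lambda^*\int_0^1\big(f^{(m)}(t)\big)^2dt .$$

Regarding $f^{(m)}$ as the input of a linear system leads to control theoretic splines [3]. In that setting, a bound on $f^{(m)}$ becomes a control constraint.

Shen and Wang [12] treated general linear dynamics with a convex constraint on a scalar control. They obtain a minimizer from coercivity and weak compactness, and its uniqueness from strict convexity. They then differentiate the cost, localize the resulting integral inequality, and solve Karush-Kuhn-Tucker systems for each type of constraint interval. Shen and Lebair [11] developed this functional and variational approach further. The shortest alternative known to us uses the Hilbert space projection theorem [6]. One must still show that a convex subset of $\mathbb R^n\times L_2$ is closed, use completeness to find its nearest point, derive the variational inequality for that point, and pass to a pointwise condition.

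We reverse the order of the argument. We first solve the optimality conditions, which is a problem in $\mathbb R^n$, and then check that the solution is strictly better than any pair with a different control or different fitted values. This single comparison gives existence, uniqueness, sufficiency and necessity. No limit of controls is taken, and no necessary condition has to be derived from the cost.

The function that we minimize is a dual objective, and it is not new. The closest earlier work is that of Micchelli and Utreras [7], [8], who reduced constrained smoothing in a Hilbert space to a projection and a finite-dimensional problem; [8] allows an unpenalized null space. Related reductions underlie the algorithms in [2], [4]. Riedel [10] uses such a dual for piecewise convex splines, and obtains primal existence and duality from general theorems of convex analysis. Expanding the square is the usual verification argument of linear quadratic control. Our contribution is to combine these two devices into a complete elementary proof of the theorem of [12], with the unknown initial state produced as a Lagrange multiplier.

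Section II states the problem. Section III proves the main theorem and converts it into a boundary value problem. Section IV, which the main proof does not use, removes restrictions from the analysis of Newton's method in [12].

## II. Problem Formulation

Fix design points $0<t_1<\cdots<t_n<1$, data $y\in\mathbb R^n$, a matrix $A\in\mathbb R^{\ell\times\ell}$, vectors $b,c\in\mathbb R^\ell$, and a penalty parameter $\alpha=n\lambda^*>0$. Let $\Omega\subseteq\mathbb R$ be a nonempty closed convex set, that is, a closed interval, possibly unbounded. Put

$$\mathcal W:=\{u\in L_2[0,1]:u(t)\in\Omega\ \text{ for all }t\},\qquad \mathcal P:=\mathcal W\times\mathbb R^\ell,$$

where controls that agree almost everywhere are identified. A pair $(u,z)\in\mathcal P$ generates an output $f$ through

$$\dot x=Ax+bu,\qquad x(0)=z,\qquad f=c^Tx. \tag{1}$$

The constrained smoothing spline is the output of a solution of

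$$\min_{(u,z)\in\mathcal P}\ J(u,z):=\sum_{i=1}^n\big(y_i-f(t_i)\big)^2+\alpha\int_0^1u^2\,dt. \tag{2}$$

Let $C\in\mathbb R^{n\times\ell}$ have rows $c^Te^{At_i}$. Let $p:[0,1]\to\mathbb R^n$ be the bounded function with components $p_i(t):=c^Te^{A(t_i-t)}b$ for $t\le t_i$ and $p_i(t):=0$ for $t>t_i$. By variation of constants, the residuals $r_i:=y_i-f(t_i)$ and the cost are

$$r=y-Cz-\int_0^1p\,u\,dt,\qquad J(u,z)=|r|^2+\alpha\|u\|^2, \tag{3}$$

where $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L_2$ norm. The rank condition of [12] is

$$\mathbf H:\quad \operatorname{rank}C=\ell .$$

Finally, let $\Pi(s)$ be the point of $\Omega$ nearest to $s\in\mathbb R$. The function $\Pi$ is nondecreasing and $1$-Lipschitz, and

$$\big(v-\Pi(s)\big)\big(\Pi(s)-s\big)\ge0\qquad\text{for all }v\in\Omega. \tag{4}$$

Indeed, the second factor vanishes if $s\in\Omega$. Both factors are nonnegative if $s$ lies to the left of $\Omega$, and both are nonpositive if it lies to the right.

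## III. Optimality Conditions

### A. Existence, uniqueness and characterization

The following statement contains Theorem 3.1, Theorem 3.2 and Proposition 3.1 of [12].

**Theorem 3.1:** Problem (2) has an optimal solution, and under $\mathbf H$ it has only one. For $(u,z)\in\mathcal P$ with residual $r$, the following are equivalent:

(i) $(u,z)$ is optimal;

(ii) $C^Tr=0$, and $u(t)=\Pi\big(p(t)^Tr/\alpha\big)$ a.e.;

(iii) $C^Tr=0$, and for every $v\in\mathcal W$, $\ \big(v(t)-u(t)\big)\big(\alpha u(t)-p(t)^Tr\big)\ge0$ a.e.

*Proof:* *Step 1: some pair satisfies (ii).* Let $\varphi(s):=\int_0^s\Pi(\xi)\,d\xi$, and define on $\mathbb R^n$

$$D(\rho):=\tfrac12|\rho|^2-y^T\rho+\alpha\int_0^1\varphi\big(p(t)^T\rho/\alpha\big)\,dt .$$

Since $p$ is bounded and $\Pi$ is continuous, we may differentiate under the integral sign:

$$\nabla D(\rho)=\rho-y+\int_0^1p(t)\,\Pi\big(p(t)^T\rho/\alpha\big)\,dt .$$

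Since $\Pi$ is nondecreasing, $\varphi(s)\ge\Pi(0)s$, so $D(\rho)\ge\frac12|\rho|^2-\text{const}\cdot|\rho|$. Hence $D$ attains its minimum over the subspace $\ker C^T$ at some point $r^*$. There the gradient is orthogonal to $\ker C^T$, so $\nabla D(r^*)=-Cz^*$ for some $z^*\in\mathbb R^\ell$. With $u^*:=\Pi(p^Tr^*/\alpha)\in\mathcal W$, this equation reads

$$r^*=y-Cz^*-\int_0^1p\,u^*dt .$$

Thus $r^*$ is the residual of $(u^*,z^*)$, and this pair satisfies (ii).

*Step 2: (ii)$\Rightarrow$(iii)$\Rightarrow$(i).* The first implication is (4). Assume (iii), and let $(u',z')\in\mathcal P$ have residual $r'$. By (3) and $C^Tr=0$, we have $r^T(r'-r)=-\int_0^1(u'-u)\,p^Tr\,dt$. Expanding the squares in $J$ therefore gives

$$\begin{aligned}J(u',z')-J(u,z)&=|r'-r|^2+\alpha\|u'-u\|^2+2\int_0^1(u'-u)(\alpha u-p^Tr)\,dt\\&\ge|r'-r|^2+\alpha\|u'-u\|^2 .\end{aligned}\tag{5}$$

This proves (i). In particular, $(u^*,z^*)$ is optimal.

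*Step 3: (i)$\Rightarrow$(ii), and uniqueness.* Let $(u',z')$ be optimal. Applying (5) with $(u,z)=(u^*,z^*)$ gives $r'=r^*$ and $u'=u^*$ a.e., so $(u',z')$ satisfies (ii). By (3), $Cz'=Cz^*$, and under $\mathbf H$ this forces $z'=z^*$. ∎

*Remark 3.1:* Condition (iii) is the pair of conditions (8)–(9) in [12]. The three formulas of [12, Proposition 3.1] are (ii) with $\Pi$ written out:

$$\Pi(s)=\begin{cases}\mu_1+[s-\mu_1]_+,&\Omega=[\mu_1,\infty),\\ \mu_2-[\mu_2-s]_+,&\Omega=(-\infty,\mu_2],\\ \min\{\mu_2,\max\{\mu_1,s\}\},&\Omega=[\mu_1,\mu_2].\end{cases}\tag{6}$$

The proof uses only the representation (3) with $p$ bounded and measurable. It therefore also covers time-varying systems with bounded piecewise continuous coefficients.

### B. The two-point boundary value problem

We now rewrite (ii) in the form of [12, Theorem 3.3]. Assume

**A.1** $\ c^TA^kb=0$ for $0\le k\le\ell-2$, and $\gamma:=c^TA^{\ell-1}b\ne0$.

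Write $A^\ell=\sum_{k=0}^{\ell-1}a_kA^k$ by the Cayley-Hamilton theorem. Let $g$ be any function with $g(t_i)=y_i$ for all $i$, and define

$$W_{(k)}(h,t):=\frac1n\sum_{t_i\le t}h(t_i)\,c^Te^{A(t_i-t)}A^kb,\qquad W:=W_{(0)} .$$

Put $q(t):=e^{-At}b$. Splitting the sum $r^TCq(t)=\sum_ir_ic^Te^{A(t_i-t)}b$ at $t$ shows that, for every $r\in\mathbb R^n$ and every $t$ other than a design point,

$$-\sum_{t_i\le t}r_i\,c^Te^{A(t_i-t)}b=p(t)^Tr-r^TCq(t). \tag{7}$$

**Theorem 3.2:** Assume **A.1**. A function $f$ is the output of an optimal pair if and only if $f,\dots,f^{(\ell-1)}$ are absolutely continuous,

$$f^{(\ell)}(t)=\sum_{k=0}^{\ell-1}a_kf^{(k)}(t)+\gamma\,\Pi\!\left(\frac{W(f,t)-W(g,t)}{\lambda^*}\right)\quad\text{a.e.}, \tag{8}$$

and

$$W_{(k)}(f,0)=0,\qquad W_{(k)}(f,1)=W_{(k)}(g,1),\qquad 0\le k\le\ell-1. \tag{9}$$

Under $\mathbf H$ there is exactly one such function.

*Proof:* By **A.1**, the matrix $(c^TA^{j+k}b)_{0\le j,k<\ell}$ is zero above its antidiagonal and equals $\gamma$ on it, so it is invertible. Hence the rows $c^TA^j$, $0\le j<\ell$, are linearly independent, and so are the columns $A^kb$, $0\le k<\ell$.

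Differentiating the output of (1) gives $f^{(k)}=c^TA^kx$ for $k<\ell$, and then

$$f^{(\ell)}=\sum_{k=0}^{\ell-1}a_kf^{(k)}+\gamma u\quad\text{a.e.} \tag{10}$$

Conversely, suppose $f$ solves (10) with $u\in\mathcal W$ and with $f,\dots,f^{(\ell-1)}$ absolutely continuous. Choose $z$ such that $c^TA^kz=f^{(k)}(0)$ for $k<\ell$. The output of $(u,z)$ solves the same linear initial value problem as $f$, so it equals $f$.

It remains to translate (ii), with $r_i=y_i-f(t_i)$. The conditions at $0$ in (9) hold automatically because $t_1>0$. Those at $1$ say that $r^TCe^{-A}A^kb=0$ for all $k<\ell$, which is equivalent to $C^Tr=0$. When this holds, (7) shows that the argument of $\Pi$ in (8) equals $p(t)^Tr/\alpha$ a.e. Thus (8)–(9) is (10) together with (ii), and Theorem 3.1 applies. ∎

Taking $\gamma=1$ and inserting (6) gives the three cases of [12, Theorem 3.3]. The controllability assumption made there follows from **A.1**, as the proof shows.

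## IV. Computation of the Optimal Initial State

In this section we assume $\mathbf H$, but not **A.1**. Following [12], start (1) at $z\in\mathbb R^\ell$ and apply the control

$$u(t)=\Pi\Big(-\frac1\alpha\sum_{t_i\le t}r_i\,c^Te^{A(t_i-t)}b\Big),\qquad r_i=y_i-f(t_i).$$

This determines $r_1,\dots,r_n$ successively. Define $F(z):=-C^Tr$, which is the map $H_{y,n}$ of [12]. By (7),

$$u=\Pi\big((p^Tr+q^TF(z))/\alpha\big)\quad\text{a.e.} \tag{11}$$

So if $F(z)=0$, then $(u,z)$ satisfies (ii) and $z=z^*$.

The Newton method of [9], as used in [12], needs bounded level sets of $|F|$ and solvability of $F(z)+F'(z;d)=0$, where $F'(z;d)$ is the directional derivative. Propositions 4.1 and 4.2 of [12] state these facts with proofs omitted. Except for the level sets when $\Omega$ is bounded, they require large $n$, a mesh condition, and a lower bound on $\alpha/n$. These requirements can be dropped. We use a monotonicity estimate of the kind familiar for forward-backward systems [5], and Brouwer's invariance of domain theorem [1]: a continuous injection $\mathbb R^\ell\to\mathbb R^\ell$ has open image.

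**Proposition 4.1:** Assume $\mathbf H$, and let $\alpha>0$ be arbitrary. Then $F$ is Lipschitz and directionally differentiable, and there is a constant $K$, independent of $y$ and $\Omega$, such that

$$|z-z'|\le K\,|F(z)-F(z')|\qquad\text{for all }z,z'\in\mathbb R^\ell. \tag{12}$$

The map $F$ and all the maps $F'(z;\cdot)$ are bijections of $\mathbb R^\ell$. In particular, $F(z^*)=0$, the level sets of $|F|$ are bounded, and the Newton equation always has a unique solution.

*Proof:* On $[0,t_i)$, the control is $\Pi$ applied to a linear form in $r_1,\dots,r_{i-1}$ with bounded coefficients. The function $\Pi$ is Lipschitz and has one-sided derivatives everywhere. By (3), dominated convergence and induction on $i$, each $r_i$ is Lipschitz and directionally differentiable in $z$. Hence so is $F$.

Let $\Delta$ denote the difference between quantities generated by $z$ and by $z'$. Since $(\Pi(s)-\Pi(s'))^2\le(\Pi(s)-\Pi(s'))(s-s')$, equation (11) gives

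$$\alpha\|\Delta u\|^2\le\Delta r^T\!\int_0^1p\,\Delta u\,dt+\Delta F^T\!\int_0^1q\,\Delta u\,dt .$$

Substituting $\int_0^1p\,\Delta u\,dt=-\Delta r-C\Delta z$ and $C^T\Delta r=-\Delta F$ yields

$$E:=|\Delta r|^2+\alpha\|\Delta u\|^2\le\Delta F^T\Big(\Delta z+\int_0^1q\,\Delta u\,dt\Big).$$

Now $C$ is injective and $C\Delta z=-\Delta r-\int_0^1p\,\Delta u\,dt$. Hence $|\Delta z|+|\int_0^1q\,\Delta u\,dt|\le\kappa\sqrt E$, where $\kappa$ depends only on $C,p,q,\alpha$. It follows that $\sqrt E\le\kappa|\Delta F|$, and (12) holds with $K=\kappa^2$.

Both the Lipschitz bound and (12) pass to $F'(z;\cdot)$ through difference quotients. A continuous map satisfying (12) is injective and has closed image. Its image is also open by invariance of domain, so it is all of $\mathbb R^\ell$. ∎

**Corollary 4.1:** Assume $\mathbf H$, and put $\theta:=\frac12|F|^2$. Let $z^k=z^{k-1}+\tau_kd^k$, where $d^k$ solves the Newton equation at $z^{k-1}$ and $\tau_k\in(0,1]$ satisfies the line search condition

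$$\theta(z^{k-1})-\theta(z^k)\ge-\sigma\tau_k\,\theta'(z^{k-1};d^k)$$

for a fixed $\sigma\in(0,\frac12)$. If $\sum_k\tau_k=\infty$, then $z^k\to z^*$ from any starting point.

*Proof:* The Newton equation gives $\theta'(z^{k-1};d^k)=-2\theta(z^{k-1})$. Hence $\theta(z^k)\le\theta(z^0)\prod_{j\le k}(1-2\sigma\tau_j)\to0$. By (12), $|z^k-z^*|\le K|F(z^k)|\to0$. ∎

A hypothesis on the step sizes remains, but it is weaker than the condition $\liminf_k\tau_k>0$ assumed in [12].

## References

[1] L.E.J. Brouwer. Beweis der Invarianz des $n$-dimensionalen Gebiets. *Mathematische Annalen*, Vol. 71, pp. 305–313, 1912.

[2] A.L. Dontchev, H. Qi, and L. Qi. Quadratic convergence of Newton's method for convex interpolation and smoothing. *Constructive Approximation*, Vol. 19, pp. 123–143, 2003.

[3] M. Egerstedt and C. Martin. *Control Theoretic Splines.* Princeton University Press, 2010.

[4] T. Elfving and L.-E. Andersson. An algorithm for computing constrained smoothing spline functions. *Numerische Mathematik*, Vol. 52, pp. 583–595, 1988.

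[5] Y. Hu and S. Peng. Solution of forward-backward stochastic differential equations. *Probability Theory and Related Fields*, Vol. 103, pp. 273–283, 1995.

[6] D.G. Luenberger. *Optimization by Vector Space Methods.* John Wiley & Sons, 1969.

[7] C.A. Micchelli and F.I. Utreras. Smoothing and interpolation in a convex subset of a Hilbert space. *SIAM Journal on Scientific and Statistical Computing*, Vol. 9, pp. 728–746, 1988.

[8] C.A. Micchelli and F.I. Utreras. Smoothing and interpolation in a convex subset of a Hilbert space: II. The semi-norm case. *RAIRO Modélisation Mathématique et Analyse Numérique*, Vol. 25, pp. 425–440, 1991.

[9] J.S. Pang. Newton's method for B-differentiable equations. *Mathematics of Operations Research*, Vol. 15, pp. 311–341, 1990.

[10] K.S. Riedel. Piecewise convex function estimation: representations, duality and model selection. arXiv:1803.03901.

[11] J. Shen and T.M. Lebair. Shape restricted smoothing splines via constrained optimal control and nonsmooth Newton's methods. *Automatica*, Vol. 53, pp. 216–224, 2015.

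[12] J. Shen and X. Wang. A constrained optimal control approach to smoothing splines. *Proc. of the 50th IEEE Conference on Decision and Control and European Control Conference*, Orlando, 2011.

[13] G. Wahba. *Spline Models for Observational Data.* SIAM, 1990.
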